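# Generalization of Adversarial Metric Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Dong, Guo and Xue gave a generalization bound for a Mahalanobis distance learned from adversarially perturbed triplets under an elementwise 1-norm penalty. Their proof combines McDiarmid's inequality, a reduction for U-statistics, Talagrand's contraction lemma and the Khinchin–Kahane inequality. In this paper, we obtain the bound, with smaller constants, by estimating a single exponential moment. The adversarial loss is built from $O(P^2)$ fixed functions, where $P\ge2$ is the feature dimension, by taking convex combinations and absolute values. Neither operation increases the moment. The proof is self-contained, and the only probabilistic inequalities it uses are those of Jensen and Markov.

**Keywords:** Metric learning · Adversarial training · Generalization bound.

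## 1 Introduction

Triplet-based metric learning seeks a distance under which an instance lies closer to members of its own class than to members of other classes. To cope with ambiguous categorical features, Yang et al. [10] require this even after the instance has been perturbed by an adversary. Their main theorem bounds the resulting generalization gap by a quantity of order $\sqrt{\log P/n}$, for $n$ instances with $P$ features.

A proof of this theorem meets three difficulties. First, triplets that share an instance are dependent. Second, the loss is nonlinear in the metric, through both the hinge and the worst-case perturbation. Third, the bound must hold with high probability and with explicit constants.

This paper handles all three within one exponential moment. Firstly, one application of Jensen's inequality passes to independent triplets and introduces the second sample needed for symmetrization. Secondly, both nonlinearities are written as absolute values, which are removed by the identity $\max(a,b)+\min(a,b)=a+b$. What remains is a finite sum of products of hyperbolic cosines. Finally, Markov's inequality gives the dimension term and the confidence term together, so no separate concentration step is needed. The constants come from observing that at most one cyclic shift of a triplet can incur a loss.

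## 2 Related Work

This section describes the closest bounds and the origins of the ideas used below.

**Generalization of metric learning.** The proof in [10] follows Cao et al. [2]. It concentrates the uniform deviation around its mean, bounds the mean by a Rademacher complexity, applies contraction, and estimates moments of order $q=4\log P$. Yin et al. [11] identified the benefit of a 1-norm constraint under $\ell_\infty$ attacks. Wen et al. [9] and Zou and Liu [12] analyze related pairwise and contrastive adversarial losses through covering numbers.

Our argument also avoids three steps in the supplement of [10] that need further justification. In its Eq. 8, a sign vector depending on the metric remains after the supremum over metrics has been removed. Its Eq. 11 counts only the triplets in which the replaced instance comes first. Its last step applies an estimate for $n$ summands to $\lfloor n/3\rfloor$ summands.

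**Exponential moments.** Passing from a U-statistic to independent blocks inside an exponential moment is due to Hoeffding [6]; see [3] for suprema. Symmetrization [4], invariance under convex hulls [1] and the estimate for a finite class [8] are classical. The closest technique is that of Golowich et al. [5], who remove the layers of a neural network inside an exponential moment by normalizing rows and applying the contraction inequality [7, Eq. 4.20]. Our Lemma 1 is the special case of that inequality for the absolute value. It has a very short direct proof, by the max–min step familiar from compression arguments on the discrete cube. Our contribution is to reduce the theorem of [10] to this special case, with enough room in the constants to dispense with a concentration inequality.

## 3 Methodology

We first fix the setting, then explain the idea of the proof and state the result.

### 3.1 Preliminaries

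Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$, be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Here $\mathcal X\subset\mathbb R^P$ and $x_{\max}=\sup_{x,x'\in\mathcal X}\|x-x'\|_\infty<\infty$. For $M$ in the cone $\mathbb S_+^P$ of symmetric positive semidefinite matrices, write $d_M^2(x,x')=(x-x')^TM(x-x')$ and $\|M\|_1=\sum_{j,k}|M_{jk}|$. Logarithms are natural.

Fix $\tau,\lambda>0$ and $\varepsilon\ge0$. For a triplet $t=(z,z',z'')$, put $\chi(t)=\mathbb 1[y=y'\ne y'']$. Its adversarial loss is

$$
\tilde\ell_M(t)=\chi(t)\Big[\tau+\max_{\|\xi\|_\infty\le\varepsilon}\big\{d_M^2(x+\xi,x')-d_M^2(x+\xi,x'')\big\}\Big]_+ . \tag{1}
$$

For a function $f$ of a triplet, let $\mathbb Ef$ be its mean under $\mathcal D^3$. Let $U_nf$ be its average over the $n(n-1)(n-2)$ ordered training triplets with distinct indices. The population and empirical risks are $\tilde R(M)=\mathbb E\tilde\ell_M$ and $\tilde R_n(M)=U_n\tilde\ell_M$. The learned metric $M_z$ is any solution of

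$$
\min_{M\in\mathbb S_+^P}\ \tilde R_n(M)+\lambda\|M\|_1 . \tag{2}
$$

The excluded value $\tau=0$ is trivial, since then $M_z=0$ and both of its risks vanish.

### 3.2 Geometric Interpretation

Evaluated on $m$ triplets, a class of functions becomes a subset of $\mathbb R^m$. We measure this set by how far it extends in the direction of a random sign vector. Filling in its convex hull changes nothing. Taking the absolute value of one coordinate folds the set across a hyperplane. Of two mirror-image directions, one then receives the larger of the two previous extents, and the other receives at most the smaller. Folding therefore cannot make the set larger in this sense, and the adversarial loss is obtained from a finite set by two rounds of filling and folding.

### 3.3 Theoretical Analysis

Inequality (3) below is the bound of [10, Theorem 1].

**Theorem 1.** *Let $P\ge2$ and $0<\delta<1$. With probability at least $1-\delta$,*

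$$
\begin{aligned}
\tilde R(M_z)-\tilde R_n(M_z)\le{}&\frac{32\tau(x_{\max}^2+\varepsilon x_{\max})\sqrt{e\log P}}{\lambda\sqrt n}\\
&+\tau\Big[1+\frac{x_{\max}^2+2\varepsilon x_{\max}}{\lambda}\Big]\sqrt{\frac{2\ln(1/\delta)}{n}}+\frac{4\tau}{\sqrt n}.
\end{aligned}\tag{3}
$$

*Moreover, the constant $32\sqrt e$ can be lowered to $9$ and the last term deleted.*

Appendix A puts the loss in closed form, and Appendix B proves the theorem.

Two remarks are in order. First, the proof does not use discreteness of the features, so it covers any bounded instance space. Second, the condition $P\ge2$ is implicit in [10], whose proof requires $q=4\log P>2$. When $P=1$, the metric is a scalar and all its positive values give the same nearest neighbors. The remark ending Appendix B shows that (3) holds even then for $\delta\le1/2$. The case $P=1$, $\delta>1/2$ is covered neither by our proof nor by that of [10].

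## 4 Conclusions and Future Work

The generalization bound for adversarial metric learning follows from one exponential moment, which is no larger than the usual estimate for a class of $5P^2$ functions. The argument relies on the hinge being the average of a linear function and an absolute value. It would be interesting to find equally short arguments for other losses and perturbation sets.

## A Closed Form of the Adversarial Loss

Put $u=2x-x'-x''$, $v=x''-x'$ and $X=\frac12(uv^T+vu^T)$. The expression in braces in (1) equals $(u+2\xi)^TMv$. Maximizing over $\xi$ gives

$$
\tilde\ell_M=[h_M]_+,\qquad h_M=\tau\chi+\sum_{j,k}M_{jk}\,\chi X_{jk}+2\varepsilon\sum_j\Big|\sum_kM_{jk}\,\chi v_k\Big| . \tag{4}
$$

We have $|v_j|\le x_{\max}$ and $|u_j|+|v_j|=2\max(|x_j-x_j'|,|x_j-x_j''|)\le2x_{\max}$, where subscripts denote coordinates. Substituting the resulting bounds on $|u_j|$ and $|u_k|$ yields

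$$
|X_{jk}|\le x_{\max}^2-(x_{\max}-|v_j|)(x_{\max}-|v_k|)\le x_{\max}^2 .
$$

In particular, $|\tilde\ell_M-\tilde\ell_0|\le A\|M\|_1$, where $A=x_{\max}^2+2\varepsilon x_{\max}$.

## B Proof of the Generalization Bound

Let $m=\lfloor n/3\rfloor$, so that $n\le3m+2\le5m$. Let $\sigma$ be uniform on $\{-1,1\}^m$ and independent of everything else. For a nonempty bounded set $S\subset\mathbb R^m$, define

$$
\Lambda(S)=\mathbb E_\sigma\sup_{a\in S}e^{\langle\sigma,a\rangle},\qquad |S|=\{(|a_1|,\dots,|a_m|):a\in S\}.
$$

Directly from the definition,

$$
\Lambda(\operatorname{conv}S)=\Lambda(S),\quad \Lambda(S\cup S')\le\Lambda(S)+\Lambda(S'),\quad \Lambda(\{a\})=\prod_i\cosh a_i\le e^{\|a\|_2^2/2}. \tag{5}
$$

The first lemma adds absolute values to these rules.

**Lemma 1.** $\Lambda(|S|)\le\Lambda(S)$.

*Proof.* It suffices to take the absolute value of one coordinate at a time, say the first. Fix $\sigma_2,\dots,\sigma_m$, and put $w(a)=\exp(\sum_{i\ge2}\sigma_ia_i)$ and $H_\pm=\sup_{a\in S}w(a)e^{\pm a_1}$. Then

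$$
\sup_{a\in S}w(a)e^{|a_1|}=\max(H_+,H_-),\qquad \sup_{a\in S}w(a)e^{-|a_1|}\le\min(H_+,H_-).
$$

The left-hand sides therefore sum to at most $H_++H_-$. Divide by two and average over $\sigma_2,\dots,\sigma_m$. ∎

Say that a class $\mathcal F$ of functions of a triplet has *size $(N,b)$*, where $N\ge1$ and $b>0$, if for all triplets $t_1,\dots,t_m$ and all $s>0$,

$$
\mathbb E_\sigma\sup_{f\in\mathcal F}\exp\Big(s\sum_i\sigma_if(t_i)\Big)\le Ne^{ms^2b^2/2}. \tag{6}
$$

By (5), any $N$ functions with values in $[-b,b]$ form such a class. The next lemma gives an estimate of the same kind for the adversarial losses.

**Lemma 2.** *If $x_{\max}>0$ and $r\ge0$, the class $\{\tilde\ell_M:M\in\mathbb S^P_+,\ \|M\|_1\le r\}$ has size $(5P^2,b)$ with $b=\tau+Ar$.*

*Proof.* Identify each function with its vector of values at $t_1,\dots,t_m$. By Appendix A, the sets

$$
G=\{\chi\}\cup\{\pm\chi X_{jk}/x_{\max}^2:j,k\le P\},\qquad V=\{\pm\chi v_k/x_{\max}:k\le P\}
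$$

lie in $[-1,1]^m$. Their cardinalities sum to at most $1+2P^2+2P\le5P^2$. Let $K=\operatorname{conv}(G\cup|\operatorname{conv}V|)$, which contains $0$.

Eq. 4 writes $h_M$ as a combination of elements of $G\cup|\operatorname{conv}V|$ with the nonnegative weights $\tau$, $x_{\max}^2|M_{jk}|$ and $2\varepsilon x_{\max}\sum_k|M_{jk}|$. These weights sum to $\tau+A\|M\|_1\le b$, so $h_M\in bK$. Since $\tilde\ell_M=\frac12(h_M+|h_M|)$ and the exponential is convex, the left-hand side of (6) is at most

$$
\tfrac12\Lambda(sbK)+\tfrac12\Lambda(|sbK|)\le\Lambda(sbK)\le\Lambda(sbG)+\Lambda(sbV)\le5P^2e^{ms^2b^2/2},
$$

by Lemma 1 and (5). ∎

The last lemma turns (6) into a deviation bound. We apply it only to uniformly bounded classes depending continuously on $M$, for which all suprema are measurable.

**Lemma 3.** *If $\mathcal F$ has size $(N,b)$, then with probability at least $1-\delta$,*

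$$
\Phi:=\sup_{f\in\mathcal F}(\mathbb Ef-U_nf)\le2b\sqrt{\frac{2\ln(N/\delta)}{m}} .
$$

*Proof.* Permute the training set uniformly at random and cut its first $3m$ instances into triplets $t_1,\dots,t_m$. Draw $\bar t_1,\dots,\bar t_m$ afresh from $\mathcal D^3$. Given the training set, $f(\bar t_i)-f(t_i)$ has mean $\mathbb Ef-U_nf$. Unconditionally, the $2m$ triplets are i.i.d., so swapping any $t_i$ with $\bar t_i$ preserves their joint law. Hence

$$
\begin{aligned}
\mathbb Ee^{sm\Phi/2}&\le\mathbb E\sup_f\exp\Big(\frac s2\sum_i\big(f(\bar t_i)-f(t_i)\big)\Big)\\
&=\mathbb E\sup_f\exp\Big(\frac s2\sum_i\sigma_i\big(f(\bar t_i)-f(t_i)\big)\Big)\le Ne^{ms^2b^2/2}.
\end{aligned}
$$

The first step is Jensen's inequality conditional on the training set. The last uses $e^{(\alpha+\beta)/2}\le\frac12(e^\alpha+e^\beta)$, followed by (6) for $\sigma$ and for $-\sigma$. Markov's inequality now gives $\mathbb P(\Phi>2sb^2)\le Ne^{-ms^2b^2/2}$. Take $s=b^{-1}\sqrt{2\ln(N/\delta)/m}$. ∎

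*Proof of Theorem 1.* Write $\kappa=A/\lambda$ and $\Delta=\tilde R(M_z)-\tilde R_n(M_z)$.

**Step 1: We locate $M_z$.** At most one of the three cyclic shifts of a triplet $t$ has $\chi=1$, since the odd label must come last. Call this shift $t^\circ$, with $t^\circ=t$ if there is none. Then $f_M(t):=\tilde\ell_M(t^\circ)$ is the sum of $\tilde\ell_M$ over the three shifts, so

$$
\tilde R(M)=\tfrac13\mathbb Ef_M,\qquad\tilde R_n(M)=\tfrac13U_nf_M .
$$

We have $f_M\ge0$, $f_0\le\tau$ and $|f_M-f_0|\le A\|M\|_1$. Comparing $M_z$ with $0$ in (2) therefore gives

$$
\lambda\|M_z\|_1\le\tfrac13U_n(f_0-f_{M_z})\le\tfrac13\min(\tau,A\|M_z\|_1).
$$

Thus $\|M_z\|_1\le r:=\tau/(3\lambda)$ always, and $M_z=0$ if $\kappa<3$.

**Step 2: We bound the gap.** If $\kappa<3$, apply Lemma 3 to the single function $f_0-\tau/2$, which has size $(1,\tau/2)$. With probability at least $1-\delta$,

$$
\Delta\le\frac\tau3\sqrt{\frac{2\ln(1/\delta)}m}\le\tau\sqrt{\frac{2\ln(1/\delta)}n},
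$$

which proves the theorem in this case.

If $\kappa\ge3$, then $x_{\max}>0$. Lemma 2, applied at the triplets $t_i^\circ$, shows that $\{f_M:M\in\mathbb S_+^P,\ \|M\|_1\le r\}$ has size $(5P^2,b)$ with $b=\tau(1+\kappa/3)\le\tau(1+\kappa)/2$. By Lemma 3, with probability at least $1-\delta$,

$$
\Delta\le\frac{2b}3\sqrt{\frac{2\ln(5P^2/\delta)}m}\le\tau(1+\kappa)\Big(\sqrt{\frac{2\ln(5P^2)}n}+\sqrt{\frac{2\ln(1/\delta)}n}\Big). \tag{7}
$$

**Step 3: We compare constants.** The second summand on the right of (7) is the middle term of (3). For the first, use $5P^2\le P^5$ and $1+\kappa\le\frac43\kappa\le\frac83(x_{\max}^2+\varepsilon x_{\max})/\lambda$. Since $\frac83\sqrt{10}<9$, that summand is at most

$$
\frac{9\tau(x_{\max}^2+\varepsilon x_{\max})\sqrt{\log P}}{\lambda\sqrt n}.\qquad∎
$$

*Remark.* Only Step 3 uses $P\ge2$. Suppose that $P=1$, $\delta\le1/2$ and $\kappa\ge3$. Put $L=\sqrt{2\ln(1/\delta)}$ and $L'=\sqrt{L^2+2\ln5}$. Since $L^2\ge2\ln2$, we have $L'\le2L$ and $L'\le L+4/3$. As $2\sqrt5/9<1/2$, the first inequality in (7) gives

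$$
\sqrt n\,\Delta/\tau\le\tfrac12(\kappa+3)L'=\tfrac12(\kappa-3)L'+3L'\le\kappa L+4 .
$$

So (3) also holds for $P=1$ whenever $\delta\le1/2$.
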